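\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\sR}{\mathbb{R}}
\DeclareMathOperator{\erank}{erank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A Termwise Proof of the Rank Differential Mechanism via Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rank Differential Mechanism (RDM) of Zhuo et al.\ explains how
non-contrastive learning resists dimensional collapse. A low-pass filter puts
the effective rank of the online branch below that of the target branch, and a
gradient step towards the target then raises it. The proofs we know of the
underlying entropy inequality rely on an iterative transport of mass, on
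majorization, or on a combination of other inequalities. In this paper, we show
that none of these is needed. The effective rank is scale invariant, so we may
give the two spectra equal sums and make them cross at $1/e$. The inequality
then holds \emph{term by term}, because $t\log t$ decreases up to $1/e$ and
increases afterwards. The proof takes one paragraph and covers strictness, ties
and vanishing online eigenvalues. From it we derive the training guarantee of
RDM, including its approximate cases.
\end{abstract}

\section{Introduction}

Non-contrastive methods such as BYOL \citep{byol} and SimSiam \citep{simsiam}
train an online branch to match a detached target branch on two views of the
same image. Although they use no negative samples, their features do not
collapse. \citet{zhuo} account for this with the Rank Differential Mechanism
(RDM). Its central result (their Theorem~3) says that a low-pass online filter
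lowers the effective rank. Their training guarantee (their Theorem~4) applies
this result to show that a gradient step raises the effective rank of the online
output.

The original proof of the central result establishes a lemma on moving mass
between two coordinates, and then builds a procedure that turns one spectrum
into the other by such moves. Classical tools shorten the text, but they pass
the work to the Schur concavity of entropy, or to the inequalities of Gibbs and
Chebyshev. All these arguments have to weigh the entropy gained at some
eigenvalues against the entropy lost at others. This leads us to ask:
\begin{quote}
\emph{Can the rank difference be verified one eigenvalue at a time?}
\end{quote}

In this paper, we show that it can, once we stop normalizing the spectra to
probability vectors. The inequality itself is classical
(Section~\ref{sec:related}), and our contribution is its proof:
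\begin{itemize}
\item \textbf{A termwise proof of the rank difference.} We prove the central
result at full strength (Theorem~\ref{thm:gap}). The only analytic fact used is
the sign of $1+\log t$. There is no auxiliary lemma, induction, summation by
parts or convexity inequality.
\item \textbf{A complete derivation of the training guarantee.} One application
of the rank difference gives the guarantee (Theorem~\ref{thm:step}). We check
that the updated spectrum stays ordered, which this application requires. We
also treat the approximate conditions, which the original states but proves only
in their exact form.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Effective Rank in Non-contrastive Learning.} The effective rank is due
to \citet{roy}. \citet{tian} analyze eigenspace alignment for linear predictors.
The setting, the two hypotheses and the two theorems below come from
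\citet{zhuo}, as does the computation of the eigenvalue update. Later,
\citet{zhang} interpret the growth of the effective rank through a matrix
Kullback--Leibler divergence.

\textbf{Entropy under Monotone Reweighting.} \citet{mop} show that a monotone
ratio between ordered vectors implies majorization after normalization. Together
with the convex-function inequality for majorization \citep{hlp}, this already
gives Theorem~\ref{thm:gap}. The same statement is known as the strict
monotonicity of entropy in the Bayesian order of \citet{coecke}; see
\citet[Section~2.5.7]{wetering}. \citet{sbert} obtain related entropy
inequalities by comparing weighted means.

\textbf{Single-crossing Arguments.} The idea closest to ours is the cut
criterion of \citet{karlin} and \citet{ohlin}, which derives inequalities for
convex functions from equal means and a single crossing. A crossing index also
appears in the proof of \citet{zhuo}. We borrow the crossing from these works.
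What we add is a choice of scale that ends the proof as soon as the crossing is
found. We have not seen it used for this purpose.
Appendix~\ref{app:comparison} compares the arguments in detail.

\section{Scale Invariance Permits a Termwise Comparison}
\label{sec:scale}

Let $\lambda\in\sR^k$ have nonnegative entries and sum $S>0$. Its effective rank
is $\erank(\lambda)=\exp H(\lambda/S)$, where $H(q)=-\sum_iq_i\log q_i$, with
natural logarithms and $0\log0=0$. It is unchanged when $\lambda$ is multiplied
by a positive constant, and expanding the definition gives
\begin{equation}
\log\erank(\lambda)=\log S-\frac1S\sum_i\lambda_i\log\lambda_i.
\label{eq:erank}
\end{equation}
Thus, of two vectors with the same sum, the one with the larger
$\sum_i\lambda_i\log\lambda_i$ has the smaller effective rank. The common sum is
ours to choose.

The customary choice $S=1$ can be a poor one. Take $a=(0.6,0.4)$ and
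$b=(0.55,0.45)$. All four entries exceed $1/e\approx0.368$, the minimizer of
$t\log t$. Passing from $b$ to $a$ therefore raises the first term and lowers
the second, and the two changes must be weighed against each other. After
multiplying by $0.7$, we have $a=(0.42,0.28)$ and $b=(0.385,0.315)$. Now both
entries move away from $1/e$, so both terms rise. We show next that a low-pass
filter always admits such a scale.

\section{The Rank Differential Mechanism via Rescaling}

\textbf{Problem Setup.} A positive pair $(x,x^+)$ consists of two independent,
identically distributed augmentations of a random example $\bar x$. The online
and target outputs are $p_x,z_x\in\sR^k$, with correlation matrices
\[
\sC_p=\E\,p_xp_x^\top\neq0,\qquad
\sC_z=\E\,z_xz_x^\top\neq0,\qquad
\sC_+=\E\,z_xz_{x^+}^\top.
\]
All three are symmetric and positive semidefinite, the last because it is the
correlation matrix of $\E[z_x\mid\bar x]$. We write
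$\lambda^p,\lambda^z,\lambda^+$ for their spectra in non-increasing order. The
effective rank of such a matrix is that of its spectrum.

\textbf{Spectral Filters.} The online filter takes the values
$g_i=g(\lambda^z_i)=\sqrt{\lambda^p_i/\lambda^z_i}$, and the target filter takes
the values $h_i=h(\lambda^p_i)=1/g_i$. Indices with
$\lambda^p_i=\lambda^z_i=0$ affect neither effective rank and are discarded. The
definition of $g$ then presupposes $\lambda^z_k>0$. RDM works with the following
two hypotheses.

\begin{hypothesis}[Eigenspace alignment]
\label{hyp:align}
There is one orthogonal matrix $V$ such that
$\sC_p=V\diag(\lambda^p)V^\top$, $\sC_z=V\diag(\lambda^z)V^\top$ and
$\sC_+=V\diag(\lambda^+)V^\top$.
\end{hypothesis}

\begin{hypothesis}[Low-pass online filter]
\label{hyp:low}
The filter values satisfy $g_1\ge\dots\ge g_k$.
\end{hypothesis}

Since the spectra are ordered, Hypothesis~\ref{hyp:low} holds whenever the
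function $g$ is monotonically increasing, and also whenever the function $h$ is
monotonically decreasing.

\subsection{Low-pass Filters Create a Rank Difference}

We state the central result for vectors, so that we can use it again for the
gradient step.

\begin{theorem}[Theorem 3 of \citealp{zhuo}]
\label{thm:gap}
Let $b_1\ge\dots\ge b_k>0$, and let $a\neq0$ satisfy
$a_1/b_1\ge\dots\ge a_k/b_k\ge0$. Then $\erank(a)\le\erank(b)$, with equality if
and only if $a_i/b_i$ is constant. In particular, under
Hypothesis~\ref{hyp:low},
\[
\erank(\sC_p)\le\erank(\sC_z),
\]
and the inequality is strict unless $g_1=\dots=g_k$.
\end{theorem}

Intuitively, once the sums agree, the filter pushes the eigenvalues above some
level up and those below it down. We scale this level to $1/e$, so that every
eigenvalue moves uphill on the graph of $t\log t$. The full proof is in
Appendix~\ref{app:gap}.

\subsection{The Rank Difference Raises the Online Rank}

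As in \citet{zhuo}, we treat the features as free variables. For each positive
pair we take a gradient step of size $0<\alpha<1$ on
$\frac12\|p_x-z_{x^+}\|^2$, with the target detached:
\begin{equation}
p'=(1-\alpha)p_x+\alpha z_{x^+},\qquad \sC_{p'}=\E_{x,x^+}\,p'p'^\top.
\label{eq:step}
\end{equation}
Here $p$ and $p'$ stand for the outputs at steps $t$ and $t+1$. We write
$W^*=\sC_+\sC_z^{-1}$. This is the optimal linear predictor, but we use only its
formula.

\begin{theorem}[Theorem 4 of \citealp{zhuo}]
\label{thm:step}
Assume Hypotheses~\ref{hyp:align} and~\ref{hyp:low}, with $g_k>0$ so that $h$ is
defined. Let $p_x=Wz_x$, where $W=V\diag(g_1,\dots,g_k)V^\top$.
\begin{enumerate}
\item The eigenvalues of $\sC_{p'}$ are $\lambda'_i=u_i\lambda^p_i$, where
\begin{equation}
u_i=(1-\alpha)^2+\alpha^2h_i^2
+2\alpha(1-\alpha)h_i\frac{\lambda^+_i}{\lambda^z_i}.
\label{eq:update}
\end{equation}
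\item Suppose that $W=W^*$ or $\lambda^+=\lambda^z$. Then the update is
high-pass: $u_1\le\dots\le u_k$, with $u_i<u_j$ whenever $g_i>g_j$. If the $g_i$
are not all equal, then
\[
\erank(\sC_{p'})>\erank(\sC_p).
\]
\item All strict inequalities in part~2 persist when $W\approx W^*$ or
$\lambda^+\approx\lambda^z$. Precisely, for fixed $\alpha$, those that hold at a
triple $(g,\lambda^z,\lambda^+)$ as in part~2 hold at every sufficiently close
triple.
\end{enumerate}
\end{theorem}

The online rank therefore grows at every step at which these assumptions hold.
The original proof also takes $g$ to be non-constant. This is necessary in
part~2, where a constant $g$ gives a constant $u$ and leaves the effective rank
unchanged.

\textbf{Note on the Approximate Conditions.} The tolerance in part~3 cannot be
an absolute constant. Take $\lambda^z=(2,1)$, $\lambda^+=(2,1-\varepsilon)$ and
$g=(1,1-\delta)$ with $0\le\delta\le\varepsilon<1$. Both conditions hold up to an
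error $\varepsilon$. For $\delta=0$, the step sends $\lambda^p=(2,1)$ to
$(2,\,1-2\alpha(1-\alpha)\varepsilon)$, whose effective rank is strictly smaller
by Theorem~\ref{thm:gap}. By continuity, the rank also drops for small
$\delta>0$, where $g$ is low-pass and non-constant.

\section{Implications for Asymmetric Designs}
\label{sec:designs}

\textbf{Online Filters Need Only Cross Once.} The proof of
Theorem~\ref{thm:gap} uses the monotonicity of $g$ only to ensure that the
indices with $g_i^2>\Tr\sC_p/\Tr\sC_z$ come before all the others. Every
non-constant filter with this property creates a strict rank difference, however
it fluctuates on either side of the crossing.

\textbf{High-pass Filters Can Overshoot.} A high-pass filter need not raise the
effective rank if it reorders the spectrum. Consider the target filters
$\sigma\mapsto\sigma^s$ of \citet{zhuo}, where $\sigma=\sqrt\lambda$. They send
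each positive eigenvalue $\lambda_i$ to $\lambda_i^{1+s}$. In their range
$-1\le s<0$ the order is preserved, and Theorem~\ref{thm:gap} applies. For
$s=-3$, however, $(2,1)$ becomes $(1/4,1)$ and the effective rank falls. This is
why the proof of Theorem~\ref{thm:step} checks the order of $\lambda'$.

\section{Conclusion}

In this paper, we proved the rank difference of RDM by choosing a scale at which
it holds for each eigenvalue separately. The training guarantee then followed by
comparing the online spectrum before and after a gradient step. As in the
original theory, eigenspace alignment and the low-pass property remain
hypotheses about the trained network.

\appendix

\section{Omitted Proofs}

The two proofs below rely on no cited result.

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Multiplying $a$ or $b$ by a positive constant changes neither the assumptions
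nor the effective ranks, so let $a$ and $b$ have the same sum. If $a_i/b_i$ is
constant, then $a=b$. Otherwise there is a last index $m$ with $a_m>b_m$.
Multiply both vectors by the constant that makes $b_m=1/e$. Since $b_i$ and
$a_i/b_i$ are non-increasing,
\[
a_i>b_i\ge 1/e\quad(i\le m),\qquad\qquad a_i\le b_i\le 1/e\quad(i>m).
\]
The function $t\log t$ has derivative $1+\log t$, so it strictly decreases on
$[0,1/e]$ and strictly increases on $[1/e,\infty)$. Hence
$a_i\log a_i\ge b_i\log b_i$ for every $i$, strictly for $i=m$. Summing over $i$
and using Eq.~\ref{eq:erank} gives $\erank(a)<\erank(b)$.

The statement for matrices is the case $a=\lambda^p$, $b=\lambda^z$, where
$a_i/b_i=g_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

\begin{proof}
\emph{Part 1.} The views $x$ and $x^+$ have the same law, and $W$ and $\sC_+$
are symmetric. Expanding Eq.~\ref{eq:step} therefore gives
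\[
\sC_{p'}=(1-\alpha)^2\sC_p+\alpha^2\sC_z+\alpha(1-\alpha)(W\sC_++\sC_+W).
\]
Every matrix on the right is diagonal in the basis $V$, so
\begin{equation}
\lambda'_i=(1-\alpha)^2\lambda^p_i+\alpha^2\lambda^z_i
+2\alpha(1-\alpha)g_i\lambda^+_i.
\label{eq:new}
\end{equation}
Dividing by $\lambda^p_i=g_i^2\lambda^z_i$ yields Eq.~\ref{eq:update}.

\emph{Part 2.} The ratio $\lambda^+_i/\lambda^z_i$ equals $g_i$ if $W=W^*$, and
equals $1$ if $\lambda^+=\lambda^z$. Accordingly,
\[
u_i=1-\alpha^2+\alpha^2h_i^2\qquad\text{or}\qquad u_i=(1-\alpha+\alpha h_i)^2.
\]
Both expressions are strictly increasing in $h_i=1/g_i>0$, which proves the
high-pass claim. The four sequences $\lambda^p,\lambda^z,g,\lambda^+$ in
Eq.~\ref{eq:new} are nonnegative and non-increasing, and $\lambda^z_k>0$. Hence
$\lambda'_1\ge\dots\ge\lambda'_k>0$. Now apply Theorem~\ref{thm:gap} with
$a=\lambda^p$ and $b=\lambda'$. The ratio $a_i/b_i=1/u_i$ is non-increasing, and
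it is non-constant when $g$ is. In that case $\erank(\sC_p)<\erank(\sC_{p'})$.

\emph{Part 3.} By Eqs.~\ref{eq:erank} and~\ref{eq:update} and
$\lambda^p_i=g_i^2\lambda^z_i$, the numbers $u_i$ and both effective ranks are
continuous functions of $(g,\lambda^z,\lambda^+)$. Finitely many strict
inequalities between them therefore persist in a neighborhood.
\end{proof}

\section{Comparison to Related Work}
\label{app:comparison}

We compare Appendix~\ref{app:gap} with the other proofs of
Theorem~\ref{thm:gap} that we know, counting the steps each needs in order to be
self-contained. Below, $r$ and $q$ denote $a$ and $b$ normalized to sum $1$.

\begin{itemize}
\item \textbf{Mass transport} \citep{zhuo}. This proof locates the crossing,
proves that a transfer from a smaller to a larger coordinate lowers the entropy,
and runs a loop of up to $k-1$ transfers from $q$ to $r$. One must check that
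each transfer is admissible and that the loop ends at $r$. We keep only the
crossing.

\item \textbf{Majorization} \citep{mop,hlp}. This proof first shows that the
partial sums of $r$ dominate those of $q$. It then needs the strict Schur
concavity of entropy, which is proved by transfers again, or by convexity and
summation by parts. We need neither stage.

\item \textbf{Gibbs and Chebyshev.} The shortest alternative we know rests on
the standard decomposition
\[
H(q)-H(r)=\sum_ir_i\log\frac{r_i}{q_i}+\sum_i(r_i-q_i)\log q_i.
\]
Unless $r=q$, both sums typically have terms of both signs, and each needs its
own argument. The first is nonnegative by Gibbs' inequality, whose equality case
gives strictness. The second is nonnegative by the weighted Chebyshev sum
inequality, or by a crossing argument. Our whole proof is about as long as the
crossing argument for the second sum alone, and it needs neither the
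decomposition nor Gibbs' inequality. The decomposition does give a lower bound
on the gap by relative entropy (cf.\ \citealp{ho}), which RDM does not use.

\item \textbf{The cut criterion} \citep{karlin,ohlin}. This criterion treats a
general convex function. In the usual proof one passes to distribution
functions, integrates by parts, and subtracts a supporting line at the crossing.
Our rescaling is a form of that last step, since
$(ct)\log(ct)=c\,(t\log t+t\log c)$ shows that a change of scale adds a linear
term. For entropy, the choice of scale thus replaces the auxiliary function, and
the eigenvalues can be compared directly.
\end{itemize}

\end{document}
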